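\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{corollary}
\declaretheorem[sibling=theorem,style=definition]{definition}
\declaretheorem[sibling=theorem,style=definition]{remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\One}{\mathbf{1}}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Var}{Var}

\title{Is Refuting Colorability Harder than Refuting Cliques?\\
\large A Second Low-Degree Threshold in $G(n,1/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

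\begin{document}
\maketitle

\begin{abstract}
Kothari, Vempala, Wein and Xu introduced a model of refutation by polynomials. They showed that for $q\ge n^{2/3+\epsilon}$, degree $o((\log n/\log\log n)^2)$ does not suffice to refute $q$-colorability of $G(n,1/2)$. We ask how far this degree bound can be raised. For cliques there is little room, since degree $O(\log^2 n)$ refutes every clique size that is absent with high probability.

For colorings, we show that the required degree becomes nearly linear shortly before $q$ reaches the chromatic number. Write $\gamma=2\log_2 n-2\log_2\log_2 n-2$, so that the chromatic number is $n/(\gamma+o(1))$. Degree $O(\log^2 n)$ suffices when $n/q\ge\gamma+2.9$. When $\gamma+\epsilon\le n/q\le\gamma+1.8$, the graph is still not $q$-colorable, but the least degree of a refutation lies between $n/\mathrm{polylog}(n)$ and $n\log_2 n$. For those $n$ where $\gamma+2/\ln 2$ is bounded away from the integers, we locate the jump: it occurs at the fractional chromatic number.

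The lower bound comes from a quiet planted coloring in which no color class is inserted. Instead, we move independent sets that the random graph already has, in a coordinated way, so that a hidden subfamily of them nearly tiles the vertex set.
\end{abstract}

\section{Introduction}

The clique number and the chromatic number of $G(n,1/2)$ are both known very precisely. With $\log$ denoting the base-2 logarithm, put
\[ \gamma=2\log n-2\log\log n-2,\qquad \alpha_0=\gamma+1+\frac{2}{\ln 2}. \]
With high probability (w.h.p.), the clique number and the independence number are $\lfloor\alpha_0+o(1)\rfloor$~\cite{BE76}, and the chromatic number is $n/(\gamma+o(1))$~\cite{PS09,Hec18}. It is a different matter to \emph{certify} such bounds for a given sample. The known polynomial-time methods rule out $q$-colorings only for $q=O(\sqrt n)$; see~\cite{Coj05}. Beyond this scale there are lower bounds against sum-of-squares relaxations~\cite{KM21,PX25}. Kothari, Vempala, Wein and Xu~\cite{KVWX23} defined what it means for a polynomial in the edge variables to refute colorability, and proved that degree $o((\log n/\log\log n)^2)$ fails when $q\ge n^{2/3+\epsilon}$.

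All of these lower bounds stop at polylogarithmic degree, and for most $q$ they must. Counting independent sets of size about $2\log n$ takes degree $O(\log^2 n)$, and it certifies the chromatic number up to a factor $1+o(1)$. For the same reason, polylogarithmic independence among the edges already forces the correct first-order lower bound on the chromatic number~\cite{AN08}.

\paragraph{A motivating problem: the last few colors.}
For cliques, counting finishes the job: it rules out every clique size that is absent w.h.p. For colorings it does not. Counting independent sets gives McDiarmid's bound $\chi\ge n/(\alpha_0-1+o(1))$~\cite{McD90}, which is $\Theta(n/\log^2 n)$ colors short of the truth. The correct bound of Panagiotou and Steger~\cite{PS09} is a union bound over entire colorings. We ask whether an argument on that scale is necessary. The answer, for polynomials, is yes.

\paragraph{Low-degree refutation.}
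In the model of~\cite{KVWX23}, a refutation is a polynomial that is at least $1$ on every $q$-colorable graph and has small second moment under $G(n,1/2)$. A common heuristic treats degree $D$ as a proxy for running time $\exp(\tilde\Theta(D))$~\cite{Hop18,KWB19}. Read this way, our results suggest that certifying the chromatic number of a random graph takes nearly exponential time, whereas its clique number can be certified in time $n^{O(\log n)}$. Heuristics of this kind have counterexamples (e.g.,~\cite{Mao26}), and our theorems concern polynomials only. A lower bound of a different type is due to McDiarmid~\cite{McD79}, who showed that a class of branch-and-bound algorithms for the chromatic number is slow on almost all graphs.

\paragraph{Proof strategy: moving instead of planting.}
We use quiet planting~\cite{BKW20,BBKMW21,KVWX23}: we exhibit a distribution on $q$-colorable graphs that polynomials cannot tell apart from $G(n,1/2)$. At the degrees we consider, a polynomial can list every large independent set, so the color classes are in plain view. What remains hidden is which of the listed sets fit together into a partition. This resembles a planted perfect matching in a hypergraph. That problem was studied for fixed uniformity by Villani and Yang~\cite{VY26}, who conjecture a statistical-computational gap for recovery. Near our threshold, however, the list is so short that inserting a partition would visibly change its length and its degree statistics. We therefore insert nothing, and relocate independent sets that are already present.

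\paragraph{Summary of results.}
All statements concern refutation of $q$-colorability in $G(n,1/2)$ as $n\to\infty$, with $\epsilon>0$ fixed.
\begin{itemize}
\item If $n/q\le\gamma+1.8$, then no polynomial of degree $n/\log^{106}n$ refutes, even in the weak sense. This is our main result. To our knowledge, no lower bound beyond polylogarithmic degree was known for any $q$ at which $G(n,1/2)$ is non-colorable w.h.p.
\item If $n/q\ge\gamma+\epsilon$, then degree $n\log n$ suffices. So the lower bound is tight up to logarithmic factors for $\Theta(n/\log^2 n)$ values of $q$.
\item If $n/q\ge\gamma+2.9$, then degree $2\log^2 n$ suffices. In this range the degree bound of~\cite{KVWX23} can be improved by a factor of order at most $(\log\log n)^2$.
\item If $\alpha_0$ is bounded away from the integers, then the degree jumps from $O(\log^2 n)$ to $n^{\Omega(1)}$ within $n^{1-\Omega(1)}$ colors of the fractional chromatic number. It reaches $n/\log^{106}n$ within $O(n/\log^3 n)$ colors.
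\end{itemize}
We have not tried to optimize the logarithmic factors. We also do not address the other question raised in~\cite{KVWX23}, about the range $n^{1/2}\ll q\ll n^{2/3}$.

\section{Results}

\subsection{Framework}

Graphs on $[n]$ are encoded as points of $\{\pm1\}^{\binom n2}$. Let $\QQ=G(n,1/2)$, and let $\cR_q$ be the set of $q$-colorable graphs. Parameters may depend on $n$, and limits may be taken along any infinite set of values of $n$.

\begin{definition}[Separation \cite{KVWX23}]
Let $f$ be a polynomial with $f\ge1$ on $\cR_q$. It \emph{strongly separates} $\QQ$ and $\cR_q$ if $\EE_\QQ[f^2]=o(1)$. It \emph{weakly separates} them if $\EE_\QQ[f]=0$ and $\EE_\QQ[f^2]=O(1)$.
\end{definition}

In both cases, observing $f(G)<1$ proves that $G$ is not $q$-colorable. For a distribution $\PP$ on graphs, define
\[ \Adv_{\le D}(\PP,\QQ)=\sup_{\deg f\le D}\frac{\EE_\PP[f]}{\sqrt{\EE_\QQ[f^2]}}. \]
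As shown in~\cite{KVWX23}, if $\PP$ is supported on $\cR_q$ and $\Adv_{\le D}(\PP,\QQ)=1+o(1)$, then neither kind of separation is possible in degree $D$. Indeed, a strongly separating $f$ makes the ratio unbounded. If $f$ separates weakly with $\EE_\QQ[f^2]\le C$, then $f+C$ has ratio at least $\sqrt{1+1/C}$.

Let $\mu_k=\binom nk2^{-\binom k2}$ be the expected number of independent $k$-sets. We use the standard estimate (see~\cite[Section~4]{Hec18})
\begin{equation}\label{eq:mu}
\mu_k=n^{\alpha_0-k+o(1)}\qquad\text{for integers }k=\alpha_0+O(1).
\end{equation}
Such $k$ satisfy $k=(2-o(1))\log n$, and $k\le 2\log n$ for large $n$.

\subsection{Degree bounds}

We begin with the counting argument of~\cite{McD90}, recast as a polynomial.

\begin{restatable}[Upper bound, polylogarithmic degree]{theorem}{thmeasy}\label{thm:easy}
Let $k=\alpha_0+O(1)$ be an integer, and suppose $(n-qk)/(\mu_{k+1}+1)\to\infty$. Then a polynomial of degree $\binom{k+1}{2}\le2\log^2 n$ strongly separates $\QQ$ and $\cR_q$.
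\end{restatable}

Our main theorem is a converse. Once there are somewhat more than $n$ independent $k$-sets, polynomials of very high degree cannot rule out a coloring with about $n/k$ colors.

\begin{restatable}[Lower bound]{theorem}{thmlower}\label{thm:lower}
Let $k=\alpha_0+O(1)$ and $h$ be integers with $\log^2 n\le h\le n^{1/100}$ and $\mu_k\ge h^6n$. Suppose
\[ q\ge\frac nk+\frac nh\qquad\text{and}\qquad D\le\frac{n}{h^{35}}. \]
Then some distribution $\PP$ supported on $\cR_q$ has $\Adv_{\le D}(\PP,\QQ)=1+o(1)$. In particular, no polynomial of degree $D$ weakly or strongly separates $\QQ$ and $\cR_q$.
\end{restatable}

Up to logarithmic factors, the degree rises no further until $n/q$ is within $o(1)$ of $\gamma$.

\begin{restatable}[Upper bound, nearly linear degree]{theorem}{thmupper}\label{thm:upper}
Fix $\epsilon>0$. If $q\le n/(\gamma+\epsilon)$, then a polynomial of degree at most $n\log n$ strongly separates $\QQ$ and $\cR_q$.
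\end{restatable}

\subsection{The second threshold}

Together, the three theorems give a hard window for all large $n$.

\begin{corollary}\label{cor:window}
Fix $\epsilon>0$.
\begin{itemize}
\item[(i)] If $n/q\ge\gamma+2.9$, then degree $2\log^2 n$ suffices for strong separation.
\item[(ii)] If $n/q\ge\gamma+\epsilon$, then degree $n\log n$ suffices for strong separation.
\item[(iii)] If $n/q\le\gamma+1.8$, then degree $n/\log^{106}n$ does not suffice for weak or strong separation.
\end{itemize}
\end{corollary}

\begin{proof}
Note that $\alpha_0=\gamma+3.8853\ldots$. For (i), apply Theorem~\ref{thm:easy} with $k=\lfloor\gamma+2.89\rfloor$. Here $n-qk=\Omega(n/\log n)$, and $\mu_{k+1}\le n^{0.996}$ by~\eqref{eq:mu}. Part (ii) is Theorem~\ref{thm:upper}. For (iii), apply Theorem~\ref{thm:lower} with $k=\lfloor\alpha_0-1.01\rfloor$ and $h=\lceil\log^3n\rceil$. Here $\mu_k\ge n^{1.01-o(1)}$. Also $k\ge\gamma+1.87$, so $q-n/k=\Omega(n/\log^2n)$.
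\end{proof}

The gap between $1.8$ and $2.9$ comes from rounding $k$ to an integer. It closes when $\alpha_0$ is not close to an integer. Let $\chi_f$ denote the fractional chromatic number: the least total weight on independent sets that covers each vertex with weight at least $1$.

\begin{corollary}\label{cor:jump}
Fix $0<\epsilon<1/2$, and consider those $n$ for which $\alpha_0$ is at distance at least $\epsilon$ from the integers. Put $q^*=n/(\lfloor\alpha_0\rfloor-1)$. Then w.h.p.\ $|\chi_f(G(n,1/2))-q^*|\le n^{1-\epsilon/3}$, and the following hold.
\begin{itemize}
\item[(i)] If $q\le q^*-n^{1-\epsilon/3}$, then degree $2\log^2n$ suffices for strong separation.
\item[(ii)] If $q\ge q^*+n^{1-\theta}$ for a constant $0<\theta\le\epsilon/100$, then degree $n^{1-36\theta}$ does not suffice for weak or strong separation.
\item[(iii)] If $q\ge q^*+n/\log^3n$, then the same is true of degree $n/\log^{106}n$.
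\end{itemize}
\end{corollary}

\begin{proof}
Let $k=\lfloor\alpha_0\rfloor-1$. By~\eqref{eq:mu}, $\mu_{k+1}\le n^{1-\epsilon+o(1)}$ and $\mu_k\ge n^{1+\epsilon-o(1)}$. Theorem~\ref{thm:easy} gives (i). Theorem~\ref{thm:lower} gives (ii) with $h=\lceil n^\theta\rceil$, and (iii) with $h=\lceil\log^3n\rceil$. The estimate for $\chi_f$ is proved in Appendix~\ref{app:frac}.
\end{proof}

For these $n$, raising the degree from $2\log^2n$ all the way to $n/\log^{106}n$ therefore recovers only a vanishing fraction of the gap between $\chi_f$ and $\chi$.

\begin{remark}
Cliques have no such window. If $G(n,1/2)$ has no $j$-clique w.h.p., then $\mu_j=o(1)$ by the second moment bound~\eqref{eq:second} below. The same bound then shows that the number of cliques of size $\min\{j,\lceil\alpha_0\rceil+1\}$ has second moment $o(1)$. This count is a refutation of degree at most $2\log^2n$.
\end{remark}

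We leave open whether sum-of-squares has the same second threshold, and where exactly the threshold lies when $\alpha_0$ is close to an integer.

\section{Upper Bounds}

In all proofs we pass to the complement graph. This preserves $\QQ$ and the degrees of polynomials. From now on, $\cR_q$ is thus the set of graphs whose vertices can be covered by at most $q$ cliques. We assume throughout that $n$ is large.

\subsection{Counting Cliques}

Two sums will recur.

\begin{lemma}\label{lem:sums}
Let $k=(2+o(1))\log n$ and $n^{0.94}\le M\le n$. Then
\[ \sum_{2\le a\le0.9k}\Big(\frac{k^2}{M}\Big)^a2^{\binom a2}\le\frac{n^{o(1)}}{M^2}
\qquad\text{and}\qquad
\sum_{0.9k<a<k}\binom ka n^{k-a}\,2^{\binom a2-\binom k2}\le n^{-0.8+o(1)}. \]
\end{lemma}

\begin{proof}
In the first sum, a term with $a\le60$ is $n^{o(1)}M^{-a}$. Every term equals $(k^22^{(a-1)/2}/M)^a\le n^{-(0.04-o(1))a}$, so the terms with $a>60$ total at most $n^{-2}$. In the second sum, each term is at most $(kn2^{-a})^{k-a}\le n^{-(0.8-o(1))(k-a)}$.
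\end{proof}

Let $Z_k$ be the number of $k$-cliques, a polynomial of degree $\binom k2$. At most a fraction $(k^2/n)^a$ of all $k$-sets meet a given $k$-set $S$ in $a$ vertices. So for $k=(2+o(1))\log n$, Lemma~\ref{lem:sums} gives
\begin{equation}\label{eq:overlap}
\sum_{S':\,|S\cap S'|\ge2}\Pr[S'\text{ is a clique}\mid S\text{ is a clique}]\le1+o(1)+\mu_kn^{-2+o(1)},
\end{equation}
where $S'$ ranges over $k$-sets. Consequently
\begin{equation}\label{eq:second}
\EE[Z_k^2]\le(1+o(1))(\mu_k^2+\mu_k).
\end{equation}

\thmeasy*

\begin{proof}
A clique of size $a$ contains at least $a-k$ cliques of size $k+1$. Summing over the parts of a partition into at most $q$ cliques shows that $Z_{k+1}\ge n-qk$ on $\cR_q$. Take $f=Z_{k+1}/(n-qk)$ and apply~\eqref{eq:second}.
\end{proof}

\subsection{Counting Partial Colorings}

\thmupper*

The number of colorings has small expectation~\cite{PS09}, but we need a small second moment. We get one by replacing each coloring with the sub-collection of its classes whose expected count is least, in the spirit of expectation thresholds~\cite{KK07}.

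\begin{proof}
Let $K=\lceil\alpha_0\rceil+1$, so that $\EE[Z_K^2]=o(1)$. A \emph{packing} is a family of disjoint nonempty vertex sets, each of size less than $K$. Its \emph{profile} $u=(u_a)$ records the number of parts of each size. Let $Z_u$ count the packings with profile $u$ whose parts are all cliques. This polynomial has degree at most $nK/2\le n\log n$. Writing $v=\sum_a au_a$, and $(n)_v$ for the falling factorial, its mean is
\begin{equation}\label{eq:Lambda}
\Lambda(u)=(n)_v\prod_a\frac{1}{u_a!}\Big(a!\,2^{\binom a2}\Big)^{-u_a}.
\end{equation}
Call $u$ \emph{full} if $v=n$ and it has at most $q$ parts. For full $u$, let $w(u)$ minimize $\Lambda(w)$ over all profiles $w\le u$ (coordinatewise). Define
\[ f=Z_K+\sum_{u\text{ full}}Z_{w(u)}. \]
Then $f\ge1$ on $\cR_q$. There are at most $(n+1)^K=e^{o(n)}$ profiles. It is therefore enough to show, uniformly over full $u$ and with $w=w(u)$, that
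\[ \Lambda(u)\le e^{-\Omega(n)}\qquad\text{and}\qquad\EE[Z_w^2]\le e^{o(n)}\Lambda(w). \]

\emph{First moment.} Put $\nu_a=n^a/(a!\,2^{\binom a2})$. For $a\le K$ we have $\nu_{a-1}/\nu_a=a2^{a-1}/n\le n$. Since $\nu_K\sim\mu_K$, it follows from~\eqref{eq:mu} that $\nu_a\le n^{\alpha_0-a+o(1)}$ uniformly in $a\le K$. If $u$ has $r$ parts, then $n/K\le r\le n/(\gamma+\epsilon)$ and $\prod_a u_a!\ge r!/K^r=n^re^{-o(n)}$. Hence
\[ \ln\Lambda(u)\le-n+\big(r(\alpha_0-1)-n\big)\ln n+o(n)
\le-n+\frac{2/\ln2-\epsilon}{\gamma+\epsilon}\,n\ln n+o(n)=-\frac{\epsilon\ln2}{2}\,n+o(n). \]

\emph{Second moment.} Fix a packing $C_1,\dots,C_\ell$ with profile $w$ and sizes $a_1,\dots,a_\ell$. Note that
\begin{equation}\label{eq:deficit}
\ell\le\sum_j(K-a_j)\le rK-n=O(n/\log n).
\end{equation}
Let $\pi$ be a uniform permutation of $[n]$. Let $t_{ij}=|C_i\cap\pi(C_j)|$ if this number is at least $2$, and $t_{ij}=0$ otherwise. Summing over the possible matrices $t$, and writing $|t|=\sum t_{ij}$, a union bound over the intersections gives
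\begin{equation}\label{eq:matrices}
\frac{\EE[Z_w^2]}{\Lambda(w)^2}=\EE_\pi\,2^{\sum\binom{t_{ij}}2}
\le\sum_t\frac{1}{(n)_{|t|}}\prod_{i,j}\binom{a_i}{t_{ij}}(a_j)_{t_{ij}}2^{\binom{t_{ij}}2}.
\end{equation}
Call an entry \emph{large} if it exceeds $0.9K$. Let $v_1$ be the sum of the large entries and $v_2$ the sum of the others. With $M=n/\ln n$,
\[ (n)_{|t|}\ge(n)_{v_1}\,v_2!\ge(n)_{v_1}M^{v_2}e^{-M}. \]
By Lemma~\ref{lem:sums}, summing over the entries that are not large contributes a factor of at most $e^M(1+n^{-2+o(1)})^{\ell^2}=e^{o(n)}$.

Each row and each column has at most one large entry. So there are at most $4^\ell b!K^b$ choices for the positions and values of $b$ large entries. Fix one such choice. Let $w'\le w$ be the profile of the parts indexed by the $b$ columns involved, and let $v'$ be their total size. We use the inequalities
\[ (n)_{v'}\le(n)_{v_1}n^{v'-v_1},\qquad \binom{a_i}{t_{ij}}\le K^{K-t_{ij}},\qquad \binom{a_j}2-\binom{t_{ij}}2\ge t_{ij}(a_j-t_{ij}). \]
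They show that the large entries, together with the factor $1/(n)_{v_1}$, contribute at most
\[ \frac{1}{(n)_{v'}}\prod_{(i,j)\text{ large}}K^{K-a_j}\big(Kn2^{-t_{ij}}\big)^{a_j-t_{ij}}a_j!\,2^{\binom{a_j}2}
\le\frac{e^{o(n)}}{\Lambda(w')\prod_aw'_a!}\le\frac{e^{o(n)}K^b}{\Lambda(w)\,b!}. \]
The first step uses $Kn2^{-t_{ij}}\le1$ along with~\eqref{eq:Lambda} and~\eqref{eq:deficit}. The second uses the minimality of $w$. Thus~\eqref{eq:matrices} is at most $e^{o(n)}\sum_{b\le\ell}4^\ell K^{2b}/\Lambda(w)=e^{o(n)}/\Lambda(w)$.
\end{proof}

\section{Lower Bound}

This section proves the main theorem.

\thmlower*

\subsection{Proof overview}

We split the vertices into cells of size $s$ and select a random family of $k$-cliques of $G\sim\QQ$, about $\lambda$ of them through each vertex. The proof then has two parts.

First, we define a way to move almost all of the selected cliques at once, with each vertex of a clique staying inside its cell. If the destinations are uniform, the result has law \emph{exactly} $\QQ$. The difficulty is that a move can create new cliques and so alter the selected family. We prevent this by freezing a few cliques and rejecting a few moves. These devices are borrowed from Beck's algorithmic local lemma~\cite{Bec91} and from the Metropolis rule, respectively.

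Second, we choose a hidden subfamily containing about a $1/\lambda$ fraction of the cliques, and correlate the destinations so that its members avoid one another. The destinations within one cell remain uniform, and they say nothing about whether any single clique is in the hidden subfamily. Balance conditions of this kind are familiar from planted constraint satisfaction problems~\cite{FPV15}. Here they imply that only configurations of cells containing cycles contribute to the likelihood ratio. We bound these contributions in terms of coordinate degree~\cite{Hop18,Kun24}, with one coordinate for each cell.

The parameters are
\[ \eta=h^{-2},\quad s=h^5,\quad\lambda=h^6,\quad d=\lambda s,\quad N=\lfloor n/s\rfloor,\quad m=\frac{dN}{k},\quad\rho=\frac{1-4\eta}{\lambda},\quad p=2^{-\binom k2}. \]
Our assumptions give $k\le2\sqrt h$, $N\ge n^{0.95}/2$ and $m\le\lambda n/k\le n^{1.06}$.

\subsection{Moving cliques}

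Identify $Ns$ of the vertices with $[N]\times\ZZ_s$, and call $\{c\}\times\ZZ_s$ \emph{cell} $c$. A \emph{transversal} is a set of $k$ vertices lying in $k$ distinct cells. Its \emph{shadow} is the set $\sigma\in\binom{[N]}k$ of those cells. We identify the transversals with shadow $\sigma$ with the elements of $\ZZ_s^\sigma$.

The \emph{block} $B_\sigma$ consists of all vertex pairs joining two distinct cells of $\sigma$. Two shadows \emph{conflict} if they are distinct and share at least two cells. Distinct shadows that do not conflict have disjoint blocks. To \emph{shift} $B_\sigma$ by $\omega\in\ZZ_s^\sigma$ means to move the edge or non-edge at each pair $\{(c,x),(c',x')\}\in B_\sigma$ to the pair $\{(c,x+\omega_c),(c',x'+\omega_{c'})\}$, leaving all pairs outside $B_\sigma$ alone. This carries a clique $S\in\ZZ_s^\sigma$ to the clique $S+\omega$.

Draw $G\sim\QQ$. Independently \emph{mark} each shadow with probability $\tau$, where
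\[ \tau\binom Nks^kp=m. \]
We have $\tau\le1$, because $\binom Nks^kp=(1-o(1))\mu_k$ and $\mu_k\ge\lambda n$. The graph and the marks determine the following objects.
\begin{itemize}
\item $\cL$ is the set of marked shadows of transversal cliques. $\cL_0$ is the set of members of $\cL$ that conflict with no member of $\cL$.
\item A \emph{threat} is a transversal $S$ whose shadow is marked but not in $\cL$, and all of whose pairs outside $\bigcup_{\sigma\in\cL_0}B_\sigma$ are edges. A threat is not a clique, so its shadow conflicts with some member of $\cL_0$.
\item The \emph{owner} of a threat is the member of $\cL_0$ sharing the most cells with its shadow, with ties broken by a fixed order. A threat is \emph{live} if all of its pairs in the owner's block are edges.
\item $\cH$ is the set of members of $\cL_0$ that do not conflict with the shadow of any live threat.
\item For $\sigma\in\cH$, a shift $\omega\in\ZZ_s^\sigma$ is \emph{safe} if, after $B_\sigma$ is shifted by $\omega$, every threat owned by $\sigma$ has a non-edge in $B_\sigma$. The zero shift is safe, since $\sigma$ owns no live threat.
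\end{itemize}
For each $\sigma\in\cH$, let $S_\sigma\in\ZZ_s^\sigma$ be the first clique with shadow $\sigma$ in a fixed order. Given \emph{destinations} $z=(z_\sigma)_{\sigma\in\cH}$ with $z_\sigma\in\ZZ_s^\sigma$, define a graph $G^z$ as follows. For each $\sigma\in\cH$, shift $B_\sigma$ by $z_\sigma-S_\sigma$ if this shift is safe, and otherwise leave $B_\sigma$ unchanged.

\begin{lemma}[Invariance]\label{lem:invariance}
If $z$ is uniform given $G$ and the marks, then $G^z\sim\QQ$.
\end{lemma}

\begin{proof}
Fix the marks, and let $G'$ arise from $G$ by a safe shift of each block of $\cH$. We first show that $G'$ has the same $\cL$ as $G$. The block of a member of $\cL$ is either shifted as a whole or untouched, so no member is lost. Suppose $S$ is a transversal clique of $G'$ whose shadow is marked and not in $\cL$. Then $S$ is a threat of $G$. By safety, its owner is not in $\cH$. So the owner's block is untouched, and $S$ is live in $G$. But then no member of $\cH$ conflicts with the shadow of $S$, so no pair of $S$ has changed. This makes $S$ a clique of $G$, a contradiction.

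It follows that $G$ and $G'$ have the same $\cL_0$, the same threats and the same owners. A threat with owner in $\cH$ is live in neither graph, and every other threat has its owner's block untouched. So the live threats, and hence $\cH$, are also the same.

Now let $\omega_\sigma=z_\sigma-S_\sigma$, and note that $\omega$ is uniform given $G$. Consider the map $(G,\omega)\mapsto(G^z,\omega')$, where $\omega'_\sigma=-\omega_\sigma$ if $\omega_\sigma$ is safe and $\omega'_\sigma=\omega_\sigma$ if it is not. In the first case $\omega'_\sigma$ is safe for $G^z$, since it restores the original block. In the second case it is still unsafe, since the block is unchanged. So the map is an involution. It preserves the probability $2^{-\binom n2}s^{-k|\cH|}$ of a pair, and therefore $G^z$ has the same law as $G$.
\end{proof}

\subsection{Most cliques can move}

A shadow lies in $\cL$ with probability at most $\kappa=\tau s^kp=m/\binom Nk$. These events are independent for distinct shadows that pairwise do not conflict, and no two members of $\cH$ conflict. Expanding the product therefore gives, for any fixed weights $x_\sigma\ge0$,
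\begin{equation}\label{eq:product}
\EE\prod_{\sigma\in\cH}(1+x_\sigma)\le\exp\Big(\kappa\sum_\sigma x_\sigma\Big),
\end{equation}
where the sum runs over all shadows. We will also use repeatedly that at most a fraction $(k/N)^a$ of all shadows contain $a$ given cells.

Let $\cH_c=\{\sigma\in\cH:c\in\sigma\}$ and $d_c=|\cH_c|$. For $\sigma\in\cH$, let $\beta_\sigma$ be the fraction of shifts of $B_\sigma$ that are unsafe.

\begin{lemma}\label{lem:good}
W.h.p.\ over $G$ and the marks,
\begin{equation}\label{eq:good}
\sum_c|d_c-d|\le\eta^2dN,\qquad\max_cd_c\le2d,\qquad\sum_{\sigma\in\cH}\beta_\sigma\le\eta m.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Pairs of cliques.} Fix a transversal $S_0$. We claim that
\begin{equation}\label{eq:pairs}
\sum_{S\text{ with conflicting shadow}}\tau p\,2^{\binom{|S\cap S_0|}2}\le n^{-3/4},
\qquad
\sum_{S\ne S_0\text{ with the same shadow}}p\,2^{\binom{|S\cap S_0|}2}\le n^{-3/4}.
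\end{equation}
In the first sum, the terms with $|S\cap S_0|\le1$ total at most $mk^4/N^2$. Those with $|S\cap S_0|=a$ total at most $m(k^2/(Ns))^a2^{\binom a2}$, and also at most $\binom kan^{k-a}2^{\binom a2-\binom k2}$. By Lemma~\ref{lem:sums}, the whole sum is at most $mn^{o(1)}/N^2+n^{-0.8+o(1)}\le n^{-3/4}$. In the second sum, group the terms by $i=|S\setminus S_0|$. Since $\binom k2-\binom{k-i}2\ge i(k-1)/2$, the sum is at most $\sum_{i\ge1}(ks2^{-(k-1)/2})^i\le n^{-0.95+o(1)}$.

Let $X$ be the number of transversal cliques with marked shadow, and let $X_c$ be the number of these that meet cell $c$. Then $\EE X=m$ and $\EE X_c=d$. Transversals whose shadows share only one cell contribute independently, so~\eqref{eq:pairs} gives $\Var X_c\le2d$. If a clique counted by $X$ shares at most one cell with every other such clique, then it contributes its own member of $\cL_0$. So~\eqref{eq:pairs} also gives $\EE[X-|\cL_0|]\le2mn^{-3/4}$.

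\emph{Threats.} A \emph{pattern rooted at $\sigma_0$} consists of a transversal $S_0$ with shadow $\sigma_0$, a transversal $S$ with some shadow $\sigma$, and a set of shadows $\{\sigma_1,\dots,\sigma_r\}$ with $r\ge0$. We require that $\sigma_0,\dots,\sigma_r$ are distinct and pairwise non-conflicting, that each of them conflicts with $\sigma$, and that $|\sigma_i\cap\sigma|\le0.9k$ for $i\ge1$. The pattern \emph{occurs} if all of the following hold:
\begin{itemize}
\item $\sigma_0$ and $\sigma$ are marked, and $S_0$ is a clique;
\item $\sigma_1,\dots,\sigma_r\in\cL$;
\item every pair of $S$ outside $B_{\sigma_1}\cup\dots\cup B_{\sigma_r}$ is an edge.
\end{itemize}
The blocks $B_{\sigma_0},\dots,B_{\sigma_r}$ are disjoint, so this has probability at most
\[ \tau p\cdot\tau p\,2^{\binom{|S\cap S_0|}2}\cdot\prod_{i=1}^r\kappa\,2^{\binom{|\sigma_i\cap\sigma|}2}. \]
Summed over all sets $\{\sigma_1,\dots,\sigma_r\}$, the last product is at most
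\[ \exp\Big(m\sum_{2\le a\le0.9k}(k^2/N)^a2^{\binom a2}\Big)=1+o(1) \]
by Lemma~\ref{lem:sums}. By~\eqref{eq:pairs}, the expected number of patterns that occur, over all roots, is at most $2mn^{-3/4}$.

A live threat $S$ with shadow $\sigma$ yields a pattern that occurs. Take $\sigma_0$ to be its owner, $S_0$ a clique with that shadow, and $\sigma_1,\dots,\sigma_r$ the other members of $\cL_0$ conflicting with $\sigma$. The size condition holds because $2|\sigma_i\cap\sigma|\le|\sigma_i\cap\sigma|+|\sigma_0\cap\sigma|\le k+1$. At most $\binom k2$ members of $\cL_0$ conflict with any one shadow, so $\EE|\cL_0\setminus\cH|\le k^2mn^{-3/4}$.

In the same way, if $\sigma_0\in\cH$ and $\omega$ is unsafe for $\sigma_0$, then a pattern rooted at $\sigma_0$ occurs in the graph obtained by shifting $B_{\sigma_0}$ by $\omega$. For fixed $\sigma_0$ and $\omega$, that graph has law $\QQ$ and is independent of the marks. Averaging over $\omega$ and summing over $\sigma_0$ gives $\EE\sum_{\sigma\in\cH}\beta_\sigma\le2mn^{-3/4}=o(\eta m)$.

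\emph{Conclusion.} We have $d_c\le X_c$ and $\sum_c(X_c-d_c)=k(X-|\cH|)$. Hence
\[ \EE\sum_c|d_c-d|\le N\sqrt{2d}+k(2+k^2)mn^{-3/4}=o(\eta^2dN). \]
Markov's inequality gives the first and third bounds in~\eqref{eq:good}. For the second, \eqref{eq:product} gives $\EE\,2^{d_c}\le e^d$, so $\Pr[\max_cd_c>2d]\le N(e/4)^d=o(1)$.
\end{proof}

\subsection{The planted distribution}

We first describe what happens inside one cell. In the next lemma, $E$ indexes the cliques meeting the cell, $z$ lists their destinations in it, and $\xi$ indicates the hidden subfamily.

\begin{lemma}[Coupling in one cell]\label{lem:cell}
For every finite set $E$, there is a joint law of $z\in\ZZ_s^E$ and $\xi\in\{0,1\}^E$ with the following properties.
\begin{itemize}
\item[(i)] $z$ is uniform, and $\xi$ has i.i.d.\ $\mathrm{Bernoulli}(\rho)$ entries. Each single entry of $z$ is uniform given $\xi$.
\item[(ii)] $\EE[\xi_\sigma\mid z]=\rho$ for each $\sigma\in E$, and $\EE[\prod_{\sigma\in A}\xi_\sigma\mid z]\le(3\rho)^{|A|}$ for each $A\subseteq E$.
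\item[(iii)] If $\big||E|-d\big|\le\eta d$, then the set $\{z_\sigma:\xi_\sigma=1\}$ has expected size at least $(1-7\eta)s$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $z$ uniformly, and draw $J\sim\mathrm{Bin}(|E|,\rho)$ independently. Let $n_v$ be the number of entries of $z$ equal to $v$. Call $(z,J)$ \emph{balanced} if $n_v\ge1/(2\rho)$ and $Jn_v\le|E|$ for all $v\in\ZZ_s$.

If $(z,J)$ is not balanced, let $\xi$ indicate a uniform $J$-subset of $E$. If it is balanced, the vector $(Jn_v/|E|)_v$ lies in $[0,1]^s$ and has sum $J$. It is therefore a convex combination of indicators of $J$-subsets of $\ZZ_s$. Fix such a combination as a function of $J$ and $(n_v)_v$, and draw a subset from it. For each $v$ in this subset, choose a uniform $\sigma$ with $z_\sigma=v$, independently. Let $\xi$ indicate the chosen elements.

The procedure is invariant under permutations of $E$, and $\xi$ has exactly $J$ ones. So $\xi$ is i.i.d.\ $\mathrm{Bernoulli}(\rho)$. In both cases $\EE[\xi_\sigma\mid z,J]=J/|E|$, which averages to $\rho$. For nonempty $A$, the balanced case contributes at most $(2\rho)^{|A|}$ to $\EE[\prod_{\sigma\in A}\xi_\sigma\mid z]$, and the other case contributes at most $\rho^{|A|}$. This proves (ii).

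In the setting of (iii), $\EE J\in[(1-5\eta)s,(1-3\eta)s]$. Since $\eta^2s=h$ and $\eta^2\lambda=h^2$, Chernoff bounds show that with probability $1-e^{-\Omega(h)}\ge1-\eta$,
\[ (1-6\eta)s\le J\le(1-2\eta)s\qquad\text{and}\qquad\big|n_v-|E|/s\big|\le\eta|E|/s\ \text{ for all }v. \]
On this event $(z,J)$ is balanced, so the set in (iii) has size $J$. This proves (iii).

Finally, add one independent uniform element of $\ZZ_s$ to all entries of $z$. This keeps the properties already proved and makes each entry uniform given $\xi$.
\end{proof}

Write $z^c=(z_{\sigma,c})_{\sigma\in\cH_c}$ for the coordinates of the destinations that lie in cell $c$. The vectors $z^1,\dots,z^N$ partition the coordinates of $z$.

\begin{definition}[Quiet planting by relocation]\label{def:planting}
Draw $G\sim\QQ$ and the marks. Draw i.i.d.\ $\mathrm{Bernoulli}(\rho)$ variables $(\xi_\sigma)_{\sigma\in\cH}$. Independently for each cell $c$, draw $z^c$ from its conditional law given $(\xi_\sigma)_{\sigma\in\cH_c}$ in the coupling of Lemma~\ref{lem:cell} with $E=\cH_c$. Call this the \emph{planted experiment}. Let $\PP$ be the law of $G^z$, conditioned on the event that~\eqref{eq:good} holds and $G^z\in\cR_q$.
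\end{definition}

\begin{lemma}\label{lem:colorable}
Fix $G$ and marks satisfying~\eqref{eq:good}. In the planted experiment, $G^z\notin\cR_q$ with probability at most $\exp(-n/(72h^{34}))$.
\end{lemma}

\begin{proof}
Let $I=\{\sigma:\xi_\sigma=1\}$, and let $U$ be the number of $\sigma\in I$ whose shift $z_\sigma-S_\sigma$ is unsafe. Let $W_c$ be the number of vertices of cell $c$ covered by the transversals $z_\sigma$ with $\sigma\in I$. When the shift is safe, $z_\sigma$ is a clique of $G^z$. Using these cliques, and singletons for the remaining vertices, we cover $G^z$ by at most
\[ \Psi=|I|+\Big(n-\sum_cW_c\Big)+kU \]
cliques.

We bound the mean of each term using~\eqref{eq:good}. First, $|\cH|\le(1+\eta^2)m$, so $\EE|I|\le n/k$. Second, all but $\eta N$ cells have $|d_c-d|\le\eta d$. So Lemma~\ref{lem:cell}(iii) gives $\EE\sum_cW_c\ge(1-8\eta)Ns\ge(1-9\eta)n$. Third, the cells are independent given $\xi$, so by Lemma~\ref{lem:cell}(i) each $z_\sigma$ is uniform on $\ZZ_s^\sigma$ given $\xi$. Thus $\EE[kU]=k\rho\sum_\sigma\beta_\sigma\le\eta n$. In total, $\EE\Psi\le n/k+10\eta n\le q-\eta n$.

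Generate $z^c$ from $(\xi_\sigma)_{\sigma\in\cH_c}$ and an independent seed for cell $c$. Then $\Psi$ is a function of $|\cH|+N\le\lambda n$ independent variables. Changing one of them affects at most $k$ cells, and so changes $\Psi$ by at most $1+k(s+2kd)\le12h^{12}$. The bounded differences inequality~\cite{McD89} gives
\[ \Pr[\Psi>\EE\Psi+\eta n]\le\exp\Big(-\frac{2\eta^2n^2}{\lambda n\,(12h^{12})^2}\Big)=\exp\Big(-\frac{n}{72h^{34}}\Big).\qedhere \]
\end{proof}

\subsection{Bounding the likelihood ratio}

Fix $G$ and the marks. Let $L_c(z^c,\xi)$ be the density of the coupling in cell $c$ with respect to the product of its two marginals. In the planted experiment, the density of $z$ with respect to the uniform law is
\[ L=\EE_\xi\prod_cL_c=\sum_{T\subseteq[N]}L_T,\qquad\text{where}\qquad L_T=\EE_\xi\prod_{c\in T}(L_c-1). \]
Norms and inner products below refer to uniform $z$. The function $L_T$ depends only on $(z^c)_{c\in T}$, and it averages to zero over any one of these vectors. Hence the functions $L_T$ are mutually orthogonal, and $L_T$ is orthogonal to every function of fewer than $|T|$ of the vectors $z^c$. Also $L_\emptyset=1$.

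\begin{lemma}\label{lem:LT}
With the expectation taken over $G$ and the marks, $\displaystyle\sum_{1\le|T|\le N/h^{12}}\EE\|L_T\|^2=o(1)$.
\end{lemma}

\begin{proof}
Put $\phi_\sigma=(\xi_\sigma-\rho)/(1-\rho)$ and $\psi_\sigma=\xi_\sigma/\rho-1$. These have mean zero and satisfy $\EE[\phi_\sigma\psi_\sigma]=1$. Expanding $L_c$ as a function of $\xi$ therefore gives
\[ L_c=\sum_{A\subseteq\cH_c}g_{c,A}(z^c)\prod_{\sigma\in A}\phi_\sigma,\qquad g_{c,A}(z^c)=\EE\Big[\prod_{\sigma\in A}\psi_\sigma\,\Big|\,z^c\Big], \]
where the conditional expectation is taken in the coupling for cell $c$. We have $g_{c,\emptyset}=1$. By Lemma~\ref{lem:cell}(ii), $g_{c,A}=0$ when $|A|=1$, and $|g_{c,A}|\le4^{|A|}$ for every $A$.

Let $|T|=t\ge1$. Expand $L_T$ as a sum over families $(A_c)_{c\in T}$ with $A_c\subseteq\cH_c$ and $|A_c|\ge2$. For one family, let $b_\sigma$ count the sets $A_c$ that contain $\sigma$, so that $\sum_\sigma b_\sigma\ge2t$. The corresponding term vanishes if some $b_\sigma$ equals $1$. For $b\ge2$ we have $|\EE\phi_\sigma^b|\le\rho/(1-\rho)\le1/\lambda$. So for any $y\ge1$, a nonzero term is at most
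\[ y^{-2t}\prod_{\sigma:\,b_\sigma\ge2}\frac{(4y)^{b_\sigma}}{\lambda} \]
in absolute value. A family is specified by choosing a subset of $\sigma\cap T$ for each $\sigma\in\cH$. Summing over these choices gives, for every $z$,
\[ |L_T(z)|\le y^{-2t}\prod_{\sigma\in\cH:\,|\sigma\cap T|\ge2}\Big(1+\frac{(5y)^{|\sigma\cap T|}}{\lambda}\Big). \]

Let $x=t/N\le h^{-12}$. At most a fraction $(kx)^a/a!$ of all shadows meet $T$ in $a$ cells. Squaring the last bound and applying~\eqref{eq:product},
\[ \EE\|L_T\|^2\le y^{-4t}\exp\bigg(m\sum_{a\ge2}\frac{(kx)^a}{a!}\Big(\frac{2(5y)^a}{\lambda}+\frac{(5y)^{2a}}{\lambda^2}\Big)\bigg). \]
Set $R=h^{1/4}$ and $y=(R/x)^{1/4}$. Then $25y^2kx=25k\sqrt{Rx}\le1$. Since $\sum_{a\ge2}u^a/a!\le u^2$ for $0\le u\le1$, the exponent is at most
\[ m(kx)^2\Big(\frac{50y^2}{\lambda}+\frac{625y^4}{\lambda^2}\Big)
=t\cdot sk\Big(50\sqrt{Rx}+\frac{625R}{\lambda}\Big)=t\cdot O(h^{-1/4})\le t. \]
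There are at most $(e/x)^t$ sets $T$ of size $t$. Together they contribute at most $(e/x)^t(x/R)^te^t=(e^2/R)^t$. Since $R\to\infty$, the sum over $t\ge1$ is $o(1)$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal G$ be the event~\eqref{eq:good}, and let $\mathcal E=\mathcal G\cap\{G^z\in\cR_q\}$. By Lemmas~\ref{lem:good} and~\ref{lem:colorable}, $\mathcal E$ has probability $1-o(1)$ in the planted experiment. So the distribution $\PP$ of Definition~\ref{def:planting} is well defined, and it is supported on $\cR_q$.

Let $f$ have degree at most $D$, with $\EE_\QQ[f^2]=1$. Given $G$ and the marks, define $F(z)=f(G^z)$. By Lemma~\ref{lem:invariance}, $\EE\|F\|^2=1$. Each entry of $G^z$ depends on at most one destination $z_\sigma$, and hence on at most $k$ of the vectors $z^c$. So $F$ is a sum of functions that each depend on at most $kD\le N/h^{12}$ of these vectors. By orthogonality, Cauchy--Schwarz and Lemma~\ref{lem:LT}, the planted experiment satisfies
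\[ \EE[f(G^z)\One_{\mathcal G}]=\EE\Big[\One_{\mathcal G}\Big\langle F,\sum_{|T|\le kD}L_T\Big\rangle\Big]
\le\big(\EE\|F\|^2\big)^{1/2}\Big(\sum_{|T|\le kD}\EE\|L_T\|^2\Big)^{1/2}=1+o(1). \]

It remains to pass from $\mathcal G$ to $\mathcal E$. The multilinear expansion of $f$ has at most $n^{2D}$ coefficients, and their squares sum to $1$. So $|f|\le n^D$ on all graphs. By Lemma~\ref{lem:colorable}, replacing $\One_{\mathcal G}$ with $\One_{\mathcal E}$ changes the expectation by at most
\[ \exp\Big(D\ln n-\frac{n}{72h^{34}}\Big)=o(1), \]
because $D\ln n\le n/h^{34.5}$ and $n/h^{34}\to\infty$. Dividing by $\Pr[\mathcal E]$ gives $\EE_\PP[f]\le1+o(1)$, uniformly in $f$. The constant polynomial has ratio $1$, so $\Adv_{\le D}(\PP,\QQ)=1+o(1)$.
\end{proof}

\appendix

\section{The fractional chromatic number}\label{app:frac}

This routine estimate identifies the threshold in Corollary~\ref{cor:jump}. As before, we work with cliques in the complement graph.

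\begin{proposition}
Fix $0<\epsilon<1/2$. Suppose $\alpha_0$ is at distance at least $\epsilon$ from the integers, and let $k=\lfloor\alpha_0\rfloor-1$. Then w.h.p.\ $|\chi_f(G(n,1/2))-n/k|\le n^{1-\epsilon/3}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:mu} and Markov's inequality, w.h.p.\ $Z_{k+2}=0$ and $Z_{k+1}\le n^{1-\epsilon/3}$. An optimal fractional cover gives each clique weight at most $1$. Summing the covering constraints over all vertices then gives $n\le k\chi_f+Z_{k+1}$, which is the lower bound.

For the upper bound, let $Y_v$ count the $k$-cliques containing the vertex $v$. Its mean is $\bar Y=k\mu_k/n\ge n^{\epsilon-o(1)}$. By~\eqref{eq:overlap},
\[ \Var(Y_v/\bar Y)\le2/\bar Y+n^{-1+o(1)}\le n^{-\epsilon+o(1)}. \]
Give each $k$-clique weight $1/\bar Y$, and give each singleton $\{v\}$ weight $\max\{0,1-Y_v/\bar Y\}$. This is a fractional cover of total weight at most $n/k+\sum_v|Y_v/\bar Y-1|$. The last sum has mean at most $n^{1-\epsilon/2+o(1)}$, and Markov's inequality finishes the proof.
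\end{proof}

\end{document}
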